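# Fixed Point Free Suzuki and Modified Generalized α-Nonexpansive Mappings in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a uniformly continuous, fixed point free self-mapping of a closed bounded convex subset of a separable reflexive Banach space which satisfies Suzuki's condition (C). The recent fixed point theorem for nonexpansive mappings in reflexive spaces therefore does not extend to Suzuki mappings. More generally, for any nondecreasing positive function $\varphi$, the space and the mapping can be chosen so that $\|Tx-Ty\|\le\|x-y\|$ whenever $\|x-y\|\ge\varphi(\|x-Tx\|)$. This gives fixed point free modified generalized α-nonexpansive mappings for all parameters $\alpha\in[0,\frac12]$ and $\beta\in[0,1)$. We also prove an existence theorem on weakly compact convex subsets of spaces with an equivalent asymptotically uniformly smooth norm, which include all superreflexive spaces. It holds for every $\alpha\in[0,1)$, provided that either $\beta\ge\frac12$, or the mapping is continuous and $(\alpha,\beta)\ne(0,0)$.

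2020 *Mathematics Subject Classification.* 47H09, 47H10, 46B10, 46B20.

*Key words and phrases.* Condition (C), Modified generalized α-nonexpansive mapping, Reflexive space, Fixed point property, Asymptotic uniform smoothness.

## 1. Introduction

Let $C$ be a nonempty closed bounded convex subset of a real Banach space $X$ and let $T:C\to C$. Before an iterative process can be used to solve $Tx=x$, one needs to know that a solution exists. For nonexpansive $T$, Browder [5] proved this when $X$ is uniformly convex, and Kirk [13] when $X$ is reflexive and has normal structure. Alspach [2] showed that weak compactness of $C$ alone is not enough. In 2026, a preprint of OpenAI [17] showed that reflexivity alone is enough.

In 2008, Suzuki [20] introduced condition (C), which is the case $\lambda=\frac12$ of the following condition $(C_\lambda)$ from [10]:
$$\lambda\|x-Tx\|\le\|x-y\|\quad\Longrightarrow\quad\|Tx-Ty\|\le\|x-y\|.\tag{1.1}$$
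In 2017, Pant and Shukla [18] replaced the conclusion of condition (C) by
$$\|Tx-Ty\|\le\alpha\|Tx-y\|+\alpha\|Ty-x\|+(1-2\alpha)\|x-y\|.\tag{1.2}$$
Mappings satisfying (1.2) for all pairs, with $0<\alpha\le\frac12$, had been considered earlier [3, 19]. In 2023, Akutsah et al. [1] required (1.2) whenever $(1-\beta)\|x-Tx\|\le\|x-y\|$, where $\alpha,\beta\in[0,1)$. They called such mappings *modified generalized α-nonexpansive* and studied a three-step iteration for them in uniformly convex spaces.

Many existence theorems for nonexpansive mappings have been carried over to condition (C). Examples are the theorems for normal structure [15], for uniformly nonsquare spaces and spaces with $M(X)>1$ [4], and for certain nonreflexive spaces [8]. Betiuk-Pilarska and Wiśnicki [4] asked how far this parallel goes.

**Remark 1.1.** In view of [17], the central case of their question is the following. Does every mapping satisfying condition (C), or more generally every mapping in the class of [1], have a fixed point on a closed bounded convex subset of a reflexive space? If not, what can replace the uniform convexity assumed in [1]?

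The purpose of this paper is to show that the first question has a negative answer, even for uniformly continuous mappings satisfying $(C_\lambda)$ with $\lambda$ arbitrarily small. In fact, the threshold $\lambda\|x-Tx\|$ in (1.1) may be replaced by any prescribed nondecreasing positive function of $\|x-Tx\|$ (Theorem 4.1). Together with [17], this shows that the fixed point property for nonexpansive mappings does not imply the fixed point property for Suzuki mappings. It also gives counterexamples in the class of [1] for all $\alpha\le\frac12$ and all $\beta$ (Corollary 6.1).

For the second question, we show that an equivalent asymptotically uniformly smooth norm suffices, with no condition on the given norm (Theorem 5.1). Here $C$ is weakly compact and convex, and either $\beta\ge\frac12$, or $T$ is continuous and $(\alpha,\beta)\ne(0,0)$. For nonexpansive mappings, the reflexive case of this theorem is contained in [17], and the case of renormings of $c_0$ is in [21]. None of our proofs uses [17] or [21].

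## 2. Preliminaries

All spaces are real, and $B_X$ is the closed unit ball of $X$. For a self-mapping $T$ we write $r(x)=\|x-Tx\|$. A sequence with $r(x_n)\to0$ is an *approximate fixed point sequence* (a.f.p.s.).

De Blasi's measure of weak noncompactness [7] of a bounded set $B\subset X$ is
$$w(B)=\inf\{t>0:\ B\subset W+tB_X\text{ for some weakly compact }W\}.$$
It vanishes exactly on relatively weakly compact sets, and $w(\overline{\operatorname{conv}}(B\cup\{0\}))=w(B)$. We shall also use that a bounded sequence in $C_0(L)$, with $L$ locally compact, converges weakly to an element of $C_0(L)$ if and only if it converges to that element pointwise.

**Lemma 2.1** (Davis, Figiel, Johnson and Pełczyński [6]). *Let $W$ be a weakly compact absolutely convex subset of a Banach space $Y$, and let $\|\cdot\|_{(n)}$ be the gauge of $2^nW+2^{-n}B_Y$. The vectors for which $\|y\|_0=(\sum_{n\ge1}\|y\|_{(n)}^2)^{1/2}$ is finite form a reflexive Banach space $Z_0$. The inclusion $Z_0\to Y$ is bounded and $W\subset B_{Z_0}$.*

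**Lemma 2.2** (Minty [16]). *Let $A$ be a subset of a metric space $(M,d)$, let $H$ be a Hilbert space, and let $h:A\to H$ satisfy $\|h(a)-h(b)\|^2\le c\,d(a,b)$. Then $h$ has an extension to $M$ satisfying the same inequality.*

**Definition 2.3.** A norm $|\cdot|$ is *asymptotically uniformly smooth* if
$$\bar\rho(t)=\sup_{|x|=1}\ \inf_{F}\ \sup_{y\in F,\ |y|\le1}|x+ty|-1=o(t)\qquad(t\to0^+),$$
where $F$ ranges over the closed subspaces of finite codimension.

Uniformly smooth norms and the usual norm of $c_0$ have this property. Every superreflexive space has an equivalent uniformly smooth norm [9]. For $s\ne0$ and a weakly null sequence with $|\xi_j|\le b$, the definition gives
$$\limsup_j|s+\xi_j|\le|s|+|s|\,\bar\rho(b/|s|).\tag{2.1}$$

## 3. Modified Generalized α-Nonexpansive Mappings

In this section, we collect the properties needed for the existence theorem. Throughout, $C$ is a bounded convex set.

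**Definition 3.1** ([1]). Let $\alpha,\beta\in[0,1)$. A mapping $T:C\to C$ is *modified generalized α-nonexpansive with parameters $(\alpha,\beta)$* if (1.2) holds whenever $(1-\beta)r(x)\le\|x-y\|$.

The parameters $(0,\beta)$ give condition $(C_{1-\beta})$, and $(\alpha,\frac12)$ give the class of [18]. A mapping with parameters $(\alpha,\beta)$ also has parameters $(\alpha,0)$. The next lemma follows [18, 20].

**Lemma 3.2.** *Let $T$ have parameters $(\alpha,\beta)$, and put $\mu=\frac{1+\alpha}{1-\alpha}$. Then:*

(i) *$r(Tx)\le r(x)$;*

(ii) *if $(1-\beta)r(x)\le\|x-y\|$, then $\|x-Ty\|\le\|x-y\|+\mu r(x)$;*

(iii) *if $\beta\ge\frac12$, then $\|x-Ty\|\le\|x-y\|+(2+\mu)r(x)$ for all $x,y$.*

*Proof.* Taking $y=Tx$ in (1.2) gives $r(Tx)\le\alpha(r(x)+r(Tx))+(1-2\alpha)r(x)$, which is (i).

For (ii), insert $\|Tx-y\|\le r(x)+\|x-y\|$ and $\|Ty-x\|\le\|Tx-Ty\|+r(x)$ in (1.2). This gives $\|Tx-Ty\|\le\|x-y\|+\frac{2\alpha}{1-\alpha}r(x)$, and (ii) follows.

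For (iii), suppose that (ii) does not apply. Then $\|x-y\|<r(x)/2$, so $\|Tx-y\|>r(x)/2\ge r(Tx)/2$. Apply (ii) to the pair $(Tx,y)$ and use (i). □

**Lemma 3.3.** *If $T$ satisfies $(C_\lambda)$ with $0<\lambda<1$, then $U=(1-\lambda)I+\lambda T$ has parameters $(\alpha,0)$, where $\alpha=\frac{1-\lambda}{2-\lambda}\in(0,\frac12)$.*

*Proof.* If $\|x-Ux\|\le\|x-y\|$, then $\|Tx-Ty\|\le\|x-y\|$. Take norms in the identity
$$Ux-Uy=\alpha(Ux-y)+\alpha(x-Uy)+(1-2\alpha)(Tx-Ty).\qquad\square$$

Asymptotic regularity results of the following kind appear in [3, 4, 22]. We include a proof for the form we need.

**Lemma 3.4.** *If $T$ has parameters $(\alpha,0)$ with $\alpha>0$, then $r(T^nx)\to0$ uniformly in $x\in C$.*

*Proof.* Otherwise there are arbitrarily long orbits along which $r$ stays above a fixed positive number. Since $r$ is bounded and nonincreasing along orbits, they contain arbitrarily long stretches on which $r$ varies arbitrarily little. Take limits of the mutual distances in these stretches along a diagonal subsequence. We obtain a bounded pseudometric $d$ on $\mathbb N$ with $d(n,n+1)=\rho>0$ for all $n$.

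Let $k\ge1$, and suppose that $d(n,n+l)=l\rho$ for all $n$ and all $l\le k$. Inequality (1.2) applies to the approximating pairs with indices $n$ and $n+k$. This is automatic for $k=1$, and for $k\ge2$ it holds eventually because $k\rho>\rho$. Hence
$$k\rho\le\alpha(k-1)\rho+\alpha\,d(n,n+k+1)+(1-2\alpha)k\rho .$$
With the triangle inequality, this gives $d(n,n+k+1)=(k+1)\rho$. By induction $d$ is unbounded, a contradiction. □

## 4. Nonexistence Results

In this section, we prove our main result.

**Theorem 4.1.** *Let $\varphi:(0,\infty)\to(0,\infty)$ be nondecreasing. There exist a separable reflexive Banach space $Z$, a nonempty closed bounded convex set $K\subset Z$, and a uniformly continuous mapping $T:K\to K$ without fixed points such that, for all $x,y\in K$,*

(i) $\|Tx-Ty\|\le\max\{\|x-y\|,\ \varphi(\|x-Tx\|)\}$;

(ii) $2\|Tx-Ty\|\le\|Tx-y\|+\|Ty-x\|$.

We first construct $T$ in a nonreflexive space $Y$, starting from a variant of Alspach's mapping [2]. We arrange that each coordinate of $Tx$ is exactly zero once $r(x)$ is small enough. This makes the suitably normalized differences $Tx-Ty$ a relatively weakly compact set. Lemma 2.1 then supplies a reflexive norm, larger than the norm of $Y$, which preserves the required estimates. For a similar norm-preserving use of Lemma 2.1, see [14].

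### 4.1. The mapping

Put $\varphi_0(t)=\min\{\varphi(t/2),t/4\}$. Let $\varepsilon_1=\frac1{10}$ and $\nu_1=\frac1{100}$, and define recursively
$$\varepsilon_{i+1}=\varepsilon_i\nu_i^2,\qquad h_i=\frac{\nu_i^2\varepsilon_{i+1}}4,\qquad \nu_{i+1}=\min\Big\{\frac{\varepsilon_{i+1}}{10},\ \frac{\nu_i^2\varphi_0(h_i)}8\Big\}.\tag{4.1}$$
Put $\eta_i=4\nu_i^2$. All four sequences decrease to zero, and $\nu_i\le\varepsilon_i/10$.

Let $V_1,V_2,\dots$ be the coordinate functions on $[-1,1]^{\mathbb N}$, equipped with the product of the uniform probability measures. Let $P_i$ be the conditional expectation given $V_i,V_{i+1},\dots$. By reverse martingale convergence and the zero–one law, $P_nf\to\mathbb Ef$ in $L_1$ for every $f\in L_1$. The sets
$$A_i=\{f:\ P_if=f,\ |f|\le1,\ \mathbb Ef=0\}$$
are convex and weakly compact in $L_2$, hence also in $L_1$.

Define $R_i:A_{i+1}\to A_i$ by $R_if=\operatorname{sign}(f-V_i)$. Integrating first in $V_i$, we obtain
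$$P_{i+1}R_if=f,\qquad\|R_if\|_1=1,\qquad\|R_if-R_ig\|_1=\|f-g\|_1,\tag{4.2}$$
$$\|R_if-f\|_1=\mathbb E(1-f^2)\le2(1-\|f\|_1).\tag{4.3}$$

Let $\Omega$ be the unit ball of $L_\infty$ with its weak* topology, which is compact and metrizable. We regard $L_1$ isometrically as a subspace of $E=C(\Omega)$, through $f(\psi)=\mathbb E(f\psi)$. **From now on, nonlinear scalar operations on elements of $E$ are performed pointwise on $\Omega$**; the mappings $R_i$ keep their meaning above. Let
$$Y=c_0(E)=C_0(\mathbb N\times\Omega).$$
Until the final step of the proof, $\|\cdot\|$ denotes the supremum norm of $E$ or $Y$.

Let $D$ be the set of sequences $x=(x_i)$ in $E$ such that, for each $i$, some $f_i\in A_i$ satisfies
$$\|x_i-f_i\|\le\eta_i,\qquad\|x_{i+1}-P_{i+1}f_i\|\le\eta_i.\tag{4.4}$$
Then $\|P_{j+1}f_j-f_{j+1}\|\le\eta_j+\eta_{j+1}$. Applying $P_n$ and summing over $i\le j<n$ gives
$$\|x_n-P_nf_i\|\le2\sum_{j\ge i}\eta_j\le3\eta_i\qquad(n\ge i).\tag{4.5}$$
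Thus $\limsup_n\|x_n\|\le3\eta_i$ for every $i$, so $D\subset Y$. The set $D$ is convex, contains $0$ and lies in $2B_Y$. It is closed because each $A_i$ is weakly compact.

On $A_i$ we have $\|f-g\|_2^2\le2\|f-g\|_1$. Extend the inclusion $A_i\to L_2$ to $E$ by Lemma 2.2, and compose with the metric projection of $L_2$ onto $A_i$. This gives a retraction $\pi_i:E\to A_i$ with $\|\pi_iu-\pi_iv\|\le\sqrt{2\|u-v\|}$. In particular,
$$\operatorname{dist}(u,A_i)\le\eta_i\quad\Longrightarrow\quad\|u-\pi_iu\|\le\eta_i+\sqrt{2\eta_i}\le3\nu_i.\tag{4.6}$$

For $x\in D$, set
$$s_i=\frac{x_i+\varepsilon_iR_i\pi_{i+1}x_{i+1}}{1+\varepsilon_i},\qquad a_i=\pi_is_i,\qquad g_i=(1-\nu_i^2)R_ia_{i+1}.$$
Note that $a_i,g_i\in A_i$. Define the scalar functions
$$\tau_i(t)=\operatorname{sign}(t)\,(|t|-\varepsilon_i\nu_i^2)^+,\qquad G_i(t,g)=\operatorname{median}\{g-2\nu_i^2,\ t,\ g+2\nu_i^2\}.$$
The function $\tau_i$ is nondecreasing and $1$-Lipschitz, and
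$$|G_i(t,g)-G_i(t',g')|\le\max\{|t-t'|,|g-g'|\}.\tag{4.7}$$
We define $Tx=p$ to be the bounded sequence in $E$ which solves
$$(1+\varepsilon_i)\,p_i=\tau_i\big(x_i+\varepsilon_iG_i(p_{i+1},g_i)\big),\qquad i\ge1.\tag{4.8}$$
For fixed $x$, this is the fixed point equation of an $\varepsilon_1$-contraction of $\ell_\infty(E)$. Hence $p$ exists and is unique.

**Lemma 4.2.** *The mapping $T$ sends $D$ into $D$, is uniformly continuous, and has no fixed point. Moreover, for $x\in D$ and $p=Tx$,*

(i) $\|p_i-a_i\|\le4\nu_i$;

(ii) *if $r(x)\le h_i$, then $G_i(p_{i+1},g_i)=p_{i+1}$.*

*Proof.* The function $\tau_i$ moves each number by at most $\varepsilon_i\nu_i^2$, and $\|G_i(p_{i+1},g_i)-R_ia_{i+1}\|\le3\nu_i^2$. Therefore
$$\|(1+\varepsilon_i)p_i-x_i-\varepsilon_iR_ia_{i+1}\|\le\varepsilon_i\eta_i.\tag{4.9}$$
Both $x_i$ and $s_i$ are within $\eta_i$ of $A_i$, and $\|s_i-x_i\|\le\varepsilon_i(2+\eta_i)/(1+\varepsilon_i)\le2\varepsilon_i$. By (4.6),
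$$\|a_i-s_i\|\le3\nu_i,\qquad\|a_i-\pi_ix_i\|\le2\varepsilon_i+6\nu_i\le3\varepsilon_i.$$
Now (4.9) and (4.2) give $\|p_i-s_i\|\le\varepsilon_i\eta_i+3\varepsilon_i\varepsilon_{i+1}\le\nu_i$. This proves (i), and also $\|p_i-x_i\|\le3\varepsilon_i$.

To see that $p\in D$, take $f_i$ as in (4.4) and put $f_i'=(f_i+\varepsilon_iR_ia_{i+1})/(1+\varepsilon_i)\in A_i$. By (4.9), $\|p_i-f_i'\|\le\eta_i$. By (4.2),
$$(1+\varepsilon_i)(p_{i+1}-P_{i+1}f_i')=(p_{i+1}-x_{i+1})+(x_{i+1}-P_{i+1}f_i)+\varepsilon_i(p_{i+1}-a_{i+1}).$$
The right side has norm at most
$$3\varepsilon_{i+1}+\eta_i+4\varepsilon_i\nu_{i+1}\le\eta_i+4\varepsilon_{i+1}=(1+\varepsilon_i)\eta_i.$$
Thus $p\in D$.

By (4.7) and (4.8),
$$(1-\varepsilon_1)\|Tx-Ty\|\le\|x-y\|+\sup_i\varepsilon_i\|g_i(x)-g_i(y)\|.$$
Each $g_i$ is uniformly continuous, $\|g_i\|\le1$, and $\varepsilon_i\to0$. Hence $T$ is uniformly continuous.

Next, (4.9) implies
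$$\|p_i-R_ia_{i+1}\|\le r(x)/\varepsilon_i+\eta_i.\tag{4.10}$$
If $r(x)=0$, then $\|p_i\|\ge1-\eta_i$ for every $i$, which contradicts $p\in Y$. So $T$ has no fixed point.

Finally, (4.10) and (i) give $1-\|a_i\|\le r(x)/\varepsilon_i+5\nu_i$. Using this at index $i+1$ together with (4.3), we obtain
$$\|p_{i+1}-g_i\|\le\|p_{i+1}-a_{i+1}\|+\|a_{i+1}-R_ia_{i+1}\|+\nu_i^2\le14\nu_{i+1}+\frac{2r(x)}{\varepsilon_{i+1}}+\nu_i^2 .$$
Since $\nu_{i+1}\le\nu_i^2/100$, this is at most $2\nu_i^2$ when $r(x)\le h_i$. This proves (ii). □

### 4.2. Two properties of the mapping

**Lemma 4.3.** *Let $x,y\in D$, and suppose that $\Delta=\|Tx-Ty\|$ exceeds $\varphi_0(\max\{r(x),r(y)\})$. Then*
$$\Delta\le\|x-y\|\qquad\text{and}\qquad2\Delta\le\|Tx-y\|+\|Ty-x\|.$$

*Proof.* Write $p=Tx$ and $q=Ty$. We claim that, for every $i$,
$$\|G_i(p_{i+1},g_i(x))-G_i(q_{i+1},g_i(y))\|\le\Delta.\tag{4.11}$$
If $r(x),r(y)\le h_i$, this follows from Lemma 4.2(ii). Otherwise $\Delta>\varphi_0(h_i)$, so $8\nu_{i+1}\le\nu_i^2\Delta$ by (4.1). Then (4.2) and Lemma 4.2(i) give
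$$\|g_i(x)-g_i(y)\|\le(1-\nu_i^2)(\Delta+8\nu_{i+1})\le\Delta,$$
and (4.11) follows from (4.7).

The function $p-q\in C_0(\mathbb N\times\Omega)$ attains its norm. Interchanging $x$ and $y$ if necessary, we may choose $(i,\psi)$ with $p_i(\psi)-q_i(\psi)=\Delta$. Since $\tau_i$ is nondecreasing and $1$-Lipschitz, (4.8) and (4.11) give
$$(1+\varepsilon_i)\Delta\le x_i(\psi)-y_i(\psi)+\varepsilon_i\Delta .$$
Thus $x-y$ is at least $\Delta$ at $(i,\psi)$, and $(p-y)+(x-q)$ is at least $2\Delta$ there. □

**Lemma 4.4.** *For each $(i,\psi)\in\mathbb N\times\Omega$ there is $h>0$ such that $(Tx)_i(\psi)=0$ for all $x\in D$ with $r(x)\le h$.*

*Proof.* Choose $n>i$ with $4\nu_n+\|P_n\psi-\mathbb E\psi\|_1\le\nu_i^2/2$. Let $r(x)\le h_n$ and $p=Tx$. Since $a_n\in A_n$, we have $a_n(\psi)=\mathbb E[a_n(P_n\psi-\mathbb E\psi)]$. So Lemma 4.2(i) gives $|p_n(\psi)|\le\nu_i^2/2$.

Let $j<n$. By Lemma 4.2(ii), $(1+\varepsilon_j)p_j=\tau_j(x_j+\varepsilon_jp_{j+1})$. Also $r(x)\le\varepsilon_j\nu_j^2/2$. If $p_j(\psi)>0$, it follows that
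$$\varepsilon_jp_j(\psi)=(x_j-p_j)(\psi)+\varepsilon_jp_{j+1}(\psi)-\varepsilon_j\nu_j^2\le\varepsilon_j\big(p_{j+1}(\psi)-\nu_j^2/2\big).$$
The case $p_j(\psi)<0$ is symmetric. Therefore
$$|p_j(\psi)|\le\big(|p_{j+1}(\psi)|-\nu_j^2/2\big)^+.$$
Applying this for $j=n-1,\dots,i$ gives $p_i(\psi)=0$. □

### 4.3. Passing to a reflexive space

Let $K$ be the smallest closed convex $T$-invariant subset of $D$ containing $0$. The set $\overline{\operatorname{conv}}(\{0\}\cup T(K))$ lies in $K$ and has the same properties, so
$$K=\overline{\operatorname{conv}}\big(\{0\}\cup T(K)\big).\tag{4.12}$$

**Lemma 4.5.** *The set $K$ is weakly compact in $Y$.*

*Proof.* Let $K_i=\{x_i:x\in K\}$ and $w_i=w(K_i)$. By (4.12), $w_i=w(\{(Tx)_i:x\in K\})$. By (4.8), the last set lies in $\Phi_i(K_i\times K_{i+1}\times A_i)$, where
$$\Phi_i(u,v,g)=\frac{\tau_i(u+\varepsilon_iG_i(v,g))}{1+\varepsilon_i}.$$
The mapping $\Phi_i:E^3\to E$ acts pointwise, so it is weakly sequentially continuous. By the Eberlein–Šmulian theorem, it sends products of weakly compact sets to weakly compact sets. It is $\frac1{1+\varepsilon_i}$-Lipschitz in $u$ and $\frac{\varepsilon_i}{1+\varepsilon_i}$-Lipschitz in $v$. Consequently
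$$w_i\le\frac{w_i+\varepsilon_iw_{i+1}}{1+\varepsilon_i},\qquad\text{that is,}\qquad w_i\le w_{i+1}.$$
On the other hand, $w_n\le\eta_n\to0$ by (4.4). Hence every $K_i$ is relatively weakly compact.

Fix $n$. The mapping $f\mapsto(P_jf)_{j\ge n}$ is a bounded linear operator from the mean zero functions in $L_1$ into $c_0(E)$. So the set of sequences
$$(u_1,\dots,u_{n-1},f,P_{n+1}f,P_{n+2}f,\dots),\qquad u_j\in K_j,\ f\in A_n,$$
is relatively weakly compact in $Y$. By (4.5), every point of $K$ is within $3\eta_n$ of this set. Thus $w(K)=0$. Since $K$ is closed and convex, it is weakly compact. □

For $x,y\in K$, define the positive number
$$d(x,y)=\max\{\|Tx-Ty\|,\ \varphi_0(r(x)),\ \varphi_0(r(y))\}.$$

**Lemma 4.6.** *The set $M=\{(Tx-Ty)/d(x,y):x,y\in K\}\subset B_Y$ is relatively weakly compact.*

*Proof.* Consider a sequence in $M$, given by pairs $(x^m,y^m)$. If $d(x^m,y^m)\ge c>0$ for all $m$, the sequence lies in the weakly compact set $c^{-1}(K-K)$.

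Otherwise, pass to a subsequence along which $d(x^m,y^m)\to0$. Since $\varphi_0$ is positive and nondecreasing, $r(x^m)\to0$ and $r(y^m)\to0$. By Lemma 4.4, at each point of $\mathbb N\times\Omega$ the functions $Tx^m-Ty^m$ are eventually zero. The normalized sequence is therefore bounded and pointwise null, hence weakly null. The Eberlein–Šmulian theorem completes the proof. □

*Proof of Theorem 4.1.* Let $W$ be the closed absolutely convex hull of $M\cup\frac12K$. Then $W\subset B_Y$, and $W$ is weakly compact by Lemmas 4.5 and 4.6 and Krein's theorem. Take $Z_0$ from Lemma 2.1. Let $Z$ be the closed linear span of $K$ in $Z_0$, with the equivalent norm
$$\|z\|_Z=\max\{\|z\|,\|z\|_0\}.$$
Then $Z$ is reflexive, and $K$ is closed, bounded and convex in $Z$. Since $M\subset B_Z$,
$$\|Tx-Ty\|_Z\le d(x,y)\qquad(x,y\in K).\tag{4.13}$$

For $u\in K-K\subset4W$ we have $\|u\|_{(n)}\le\min\{2^{2-n},2^n\|u\|\}$. Hence the metrics of $Y$ and $Z$ are uniformly equivalent on $K$. It follows that $Z$ is separable and that $T$ is uniformly continuous in $Z$. By Lemma 4.2, $T$ has no fixed point.

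Let $x,y\in K$. Suppose first that the hypothesis of Lemma 4.3 holds. Then $d(x,y)=\|Tx-Ty\|$. Both (i) and (ii) follow from (4.13), Lemma 4.3 and $\|\cdot\|\le\|\cdot\|_Z$.

In the remaining case, put $\rho=\max\{\|x-Tx\|_Z,\|y-Ty\|_Z\}$. By (4.13),
$$\|Tx-Ty\|_Z\le\varphi_0(\rho)\le\rho/4.$$
One of $\|Tx-y\|_Z$ and $\|Ty-x\|_Z$ is then at least $3\rho/4$, which proves (ii). To prove (i), we may assume that $\|x-y\|_Z<\|Tx-Ty\|_Z$. Then the two residuals differ by at most $\rho/2$, so $\|x-Tx\|_Z\ge\rho/2$. Hence
$$\|Tx-Ty\|_Z\le\varphi(\rho/2)\le\varphi(\|x-Tx\|_Z).\qquad\square$$

## 5. Existence Results

In this section, we show that uniform convexity can be replaced by a condition which is invariant under renorming.

**Theorem 5.1.** *Let $X$ be a Banach space with an equivalent asymptotically uniformly smooth norm, and let $C\subset X$ be nonempty, weakly compact and convex. Let $T:C\to C$ be modified generalized α-nonexpansive for the given norm, with parameters $(\alpha,\beta)\ne(0,0)$. Then $T$ has a norm convergent a.f.p.s. If, in addition, $\beta\ge\frac12$ or $T$ is continuous, then $T$ has a fixed point.*

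Step 1 below is a version of the Goebel–Karlovitz lemma [11, 12], and Step 2 is modelled on [4, Lemmas 3.3 and 3.4]. Step 3 repeats Step 2 at geometrically decreasing scales. Detecting normalized increments by norming functionals is also the theme of the tree argument in [17].

*Proof.* The last assertion follows from the first, by Lemma 3.2(iii) or by continuity. For the first assertion, Lemma 3.3 allows us to assume that $T$ has parameters $(\alpha,0)$ with $\alpha>0$. Suppose that no a.f.p.s. converges. Let $K$ be a minimal nonempty closed convex $T$-invariant subset of $C$. By Lemma 3.4, $K$ contains an a.f.p.s.

*Step 1.* Let $(x_n)$ be an a.f.p.s. in $K$. It has no convergent subsequence, so $\liminf_n\|x_n-y\|>0$ for every $y\in K$. By Lemma 3.2(ii), the convex continuous function $y\mapsto\limsup_n\|x_n-y\|$ does not increase under $T$. By minimality, it is a positive constant $c$ on $K$.

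If $u$ is a weak subsequential limit of $(x_n)$, then $\|u-y\|\le c$ for all $y\in K$. So the constant belonging to any other a.f.p.s. is at most $c$. By symmetry, all these constants are equal. This applies to subsequences too, so the upper limits are limits. After scaling and translating, we may assume that
$$\lim_n\|x_n-y\|=1\quad\text{for every a.f.p.s. }(x_n)\text{ in }K\text{ and every }y\in K,\tag{5.1}$$
and that $K$ contains $0$ and a weakly null a.f.p.s. $(m_j)$.

*Step 2.* Let $0<\sigma\le\frac18$, let $L\ge1$ be an integer, and let $z\in K$ satisfy $r(z)\le\sigma/(4\mu L)$. Put $u_j=(1-\sigma)z+\sigma m_j$. We claim that, for $0\le l\le L$,
$$\limsup_j\|T^lu_j-z\|\le\sigma+l\mu r(z),\qquad\limsup_j\|T^lu_j-m_j\|\le1-\sigma.\tag{5.2}$$
For $l=0$, this follows from $\|z-m_j\|\to1$. If (5.2) holds for some $l<L$, the triangle inequality gives
$$\liminf_j\|T^lu_j-z\|\ge\sigma>r(z),\qquad\liminf_j\|T^lu_j-m_j\|\ge1-\tfrac54\sigma>0.$$
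So, for large $j$, Lemma 3.2(ii) applies to the pairs $(z,T^lu_j)$ and $(m_j,T^lu_j)$. This proves (5.2) for $l+1$.

Pass to a subsequence along which $T^Lu_j$ converges weakly to some $y$. By (5.2), $\|y\|\le1-\sigma$ and $\|y-z\|\le\frac54\sigma$. Thus the vectors $(T^Lu_j-y)/\sigma$ are weakly null, and for large $j$,
$$\|T^Lu_j-z\|\le2\sigma,\qquad\|(T^Lu_j-y)/\sigma\|\le3.\tag{5.3}$$

*Step 3.* Choose an asymptotically uniformly smooth norm with $\|\cdot\|\le|\cdot|\le b\|\cdot\|$. By (2.1), there is $R>0$ such that
$$\limsup_j|s+\xi_j|\le|s|+\tfrac18\tag{5.4}$$
whenever $|s|\ge R$ and $(\xi_j)$ is weakly null with $\|\xi_j\|\le3$. Fix an integer $N>4(R+3b)$, and put $\sigma_k=8^{-k}$.

By (5.1), there is $\rho_N>0$ such that $\|z\|\ge1-\sigma_N/8$ for all $z\in K$ with $r(z)\le\rho_N$. For $k=N,\dots,1$, use Lemma 3.4 to choose $L_k\ge1$ with $r\le\rho_k$ on $T^{L_k}(K)$, and put $\rho_{k-1}=\sigma_k/(4\mu L_k)$.

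Start with $z_0\in K$ such that $r(z_0)\le\rho_0$, and with $s_0=0$. For $k=1,\dots,N$, apply Step 2 to $z_{k-1}$, $\sigma_k$ and $L_k$. Call the weak limit $y_k$, and let $z_k=T^{L_k}u_j$ for a large $j$ in the subsequence. Put
$$v_k=\frac{z_k-y_k}{\sigma_k},\qquad s_k=s_{k-1}+v_k .$$
By (5.3) and (5.4), we can choose $j$ so that
$$\|z_k-z_{k-1}\|\le2\sigma_k,\qquad|s_k|\le\max\{R+3b,\ |s_{k-1}|+\tfrac14\}.$$
Since $r(z_k)\le\rho_k$, the construction can continue. At the end,
$$\|s_N\|\le R+3b+N/4<N/2 .$$

Let $f$ be a functional of norm one with $f(z_N)=\|z_N\|$. For $1\le k\le N$,
$$f(z_k)\ge1-\frac{\sigma_N}8-2\sum_{l>k}\sigma_l\ge1-\frac{\sigma_k}2,\qquad f(y_k)\le1-\sigma_k .$$
Hence $f(v_k)\ge\frac12$ for every $k$, and so $\|s_N\|\ge N/2$. This is a contradiction. □

## 6. Applications

**Corollary 6.1.** *There is a single separable reflexive Banach space $Z$ with the following property. For every $\alpha\in[0,\frac12]$ and $\beta\in[0,1)$, some nonempty closed bounded convex subset of $Z$ admits a uniformly continuous, fixed point free, modified generalized α-nonexpansive self-mapping with parameters $(\alpha,\beta)$. In particular, this holds for condition (C) and for each condition $(C_\lambda)$, $0<\lambda<1$. If $\alpha>0$, the mapping can be chosen to satisfy (1.2) for all pairs.*

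*Proof.* Let $Z_n$, $K_n$ and $T_n$ be given by Theorem 4.1 for $\varphi(t)=t/n$, and let $Z$ be the $\ell_2$-sum of the spaces $Z_n$. Choose $n\ge1/(1-\beta)$ and write $T=T_n$.

If $(1-\beta)r(x)\le\|x-y\|$, then $\|Tx-Ty\|\le\|x-y\|$ by Theorem 4.1(i). Multiply this inequality by $1-2\alpha$, and add $\alpha$ times Theorem 4.1(ii). The result is (1.2).

If $\alpha>0$, choose also $n\ge1+1/\alpha$. The same computation gives (1.2) for every pair with $\|Tx-Ty\|\le\|x-y\|$. Any other pair has $\|Tx-Ty\|\le r(x)/n$. Hence $\alpha\|Ty-x\|\ge\alpha(n-1)\|Tx-Ty\|\ge\|Tx-Ty\|$, and (1.2) holds again. □

By [17], this space $Z$ has the fixed point property for nonexpansive mappings, so the two fixed point properties are different. In superreflexive spaces, closed bounded convex sets are weakly compact and Theorem 5.1 applies. We obtain the following contrast.

**Corollary 6.2.** *Let $\alpha\in[0,\frac12]$ and $\beta\in[\frac12,1)$. In every superreflexive space, every modified generalized α-nonexpansive self-mapping with parameters $(\alpha,\beta)$ of a nonempty closed bounded convex set has a fixed point. This fails in some separable reflexive space.*

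**Remark 6.3.** By Theorem 4.1(ii) and Lemma 3.4, the Picard iterates of our mapping satisfy $\|T^{n+1}x-T^nx\|\to0$ uniformly on $K$. In uniformly convex spaces, [1, Lemma 4.2] deduces the existence of a fixed point from boundedness and vanishing residuals. That deduction is not available in general reflexive spaces, even for uniformly continuous Suzuki mappings.

**Remark 6.4.** Our counterexample does not cover $\alpha>\frac12$, and we do not claim that it is Lipschitz. In Theorem 5.1, some restriction on $\beta$ is needed to obtain a fixed point of a discontinuous mapping. For $\alpha=0$ and $\beta<\frac14$, this is shown by [10, Example 6]; see [4, Remark 4.3]. We have not determined the exact restriction.
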